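\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cB}{\mathcal B}

\title{The Price of Parsimonious Preemption\\ in Polytope Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Job-size predictions allow a scheduler to keep latency low while preempting rarely. Blue, Im, and Lindermayr proved this for every polytope scheduling problem whose fractional schedules can be rounded, at constant loss, to schedules with $O(1)$ preemptions per job. We ask what such a rounding costs in general, and we answer the question for every number of preemptions. If each of $n$ jobs may run in $k$ pieces, the worst-case loss is $\Theta(1+\ln n/\ln(1+k/\ln n))$ in makespan and $\Theta(1+\ln n/\ln(1+k))$ in total weighted completion time. Without preemption, the losses are $(\frac12+o(1))\ln^2 n$ and $(4+o(1))\ln n$. For $k=n^\gamma$ with $1/\gamma$ not an integer, both losses converge to the integer $\lceil 1/\gamma\rceil$.

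We also give a learning-augmented algorithm that attains the completion time trade-off up to a constant factor from underestimated sizes. Each job's number of pieces grows only with the logarithm of its own prediction error. For large constants $c$, the number of preemptions that a deterministic $c$-competitive algorithm needs is $n^{\Theta(1/c)}$ times the benchmark known from machine scheduling.
\end{abstract}

\section{Introduction}

Learning-augmented algorithms use predictions to avoid costs that are unavoidable in the worst case. In non-clairvoyant scheduling, where a job's size is unknown until it completes, one such cost is preemption. A deterministic algorithm has to interrupt long jobs repeatedly in case the waiting jobs are short~\cite{MPT94}.

Blue, Im, and Lindermayr~\cite{BIL26} showed that predictions remove most of these interruptions. Given underestimates $\hat p_j\le p_j$ of the job sizes, their algorithms are $O(1)$-competitive for total completion time and use $O(D)$ preemptions, where
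\[
D:=\sum_j\bigl(1+\log_2(p_j/\hat p_j)\bigr).
\]
Their most general result concerns the Polytope Scheduling Problem (PSP), in which the feasible processing rates form an arbitrary downward-closed polytope~\cite{IKM18}.

However, that result is conditional. It needs a procedure that turns any rate vector into a schedule that is at most $\alpha$ times longer and has $O(1)$ preemptions per job. The competitive ratio is then $27\alpha(1+\eps)$ \cite[Definition~4.1 and Theorem~4.4]{BIL26}. Such procedures are known for particular machine models. When preemption is free, no assumption is needed: Proportional Fairness (PF) is $4$-competitive on every polytope~\cite{JLZ26}.

We ask whether parsimonious preemption is equally universal. How large must $\alpha$ be in general? Can an algorithm avoid this loss, and how many additional preemptions would remove it? We give tight answers to these questions.

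\subsection{Summary of our results}

\noindent\textbf{Problem setup:} There are $n$ jobs, all available at time $0$, with sizes $p_j>0$ and weights $w_j>0$. The objective is $\sum_j w_jC_j$, where $C_j$ is the completion time of job $j$.

A polytope alone does not determine what a preemption is, so we specify the allocations behind it. An \emph{environment} is a finite family of \emph{configurations}. A configuration $\chi$ runs a subset of the jobs, each in some \emph{mode}, such as the machine or set of machines that it holds. The mode determines the job's rate $\chi_j>0$, and $\chi_j=0$ if $j$ does not run. Removing a job from a configuration gives a configuration, and every job runs in some configuration. The convex hull $\cP$ of the rate vectors is a PSP polytope, and every PSP polytope arises in this way. For example, in a \emph{conflict graph} the configurations are the independent sets, and every job has a single mode of rate $1$.

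A schedule is a finite sequence of time \emph{slots}, each with one configuration. A \emph{piece} of a job is a maximal interval in which it runs in one mode. Both preemptions and migrations therefore create pieces. In a \emph{$k$-piece schedule}, every job has at most $k$ pieces.

Let $\opt_k$ be the optimum over $k$-piece schedules and $\opt$ the optimum over all schedules. The latter equals the PSP optimum, because the average rate vector between two completions can be realized by slots. We study two quantities, both taken over all environments with at most $n$ jobs:
\begin{itemize}
\item $\alpha(n,k)$ is the least $\alpha$ such that, for every $y\in\cP$, some $k$-piece schedule of length at most $\alpha$ processes each job $j$ by $y_j$. This is the parameter of~\cite{BIL26}.
\item $\rho(n,k)$ is the supremum of $\opt_k/\opt$.
\end{itemize}
Our results are as follows.
\begin{itemize}
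\item \textbf{The full trade-off:} For all $n\ge3$ and $k\ge1$,
\[
\alpha(n,k)=\Theta\Bigl(1+\frac{\ln n}{\ln(1+k/\ln n)}\Bigr),\qquad
\rho(n,k)=\Theta\Bigl(1+\frac{\ln n}{\ln(1+k)}\Bigr).
\]
The lower bounds already hold for conflict graphs with unit weights (Theorem~\ref{thm:order}).

\item \textbf{A staircase:} For each fixed integer $r\ge1$, about $n^{1/r}$ pieces per job suffice for a loss of $r+\eps$. With a polylogarithmic factor fewer, the loss is at least $r+1-\eps$ (Theorem~\ref{thm:stair}). For instance, $n^{0.99}$ pieces per job are asymptotically no better than $n^{0.51}$.

\item \textbf{Leading constants:} We have $\alpha(n,k)\sim\ln^2n/(2k)$ for $k=o(\ln n)$, and $\rho(n,1)\sim4\ln n$ (Theorem~\ref{thm:const}).

\item \textbf{Scheduling with predictions:} Given underestimates, our algorithm runs job $j$ in at most $k(1+\lceil\log_2(p_j/\hat p_j)\rceil)$ pieces. One version is $O(1+\ln n/\ln(1+k))$-competitive. Another has cost at most $128\,\opt_k$ in every environment (Theorems~\ref{thm:pieces} and~\ref{thm:ratio}). Conversely, every deterministic $c$-competitive algorithm needs $n^{\Omega(1/c)}D$ preemptions, at every level of prediction error (Theorem~\ref{thm:onlinelb}).
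\end{itemize}

Consequently, the best competitive ratio achievable with $O(D)$ preemptions in general environments is $\Theta(\log n)$. With the best possible conversion, the guarantee of~\cite{BIL26} is of order $\log^2n$.

\subsection{Our approaches and contributions}

Write a rate vector as the mean of a random configuration. The usual rounding samples configurations for slots of equal length. Long slots then miss the jobs that rarely run, and short slots cut the other jobs into many pieces. We instead give the $i$-th slot a length proportional to $1/i$. In this \textbf{harmonic schedule}, a job's $u$-th best slot supplies a fraction of its work roughly proportional to $1/u$, whatever the distribution of its rate. The same invariance underlies de Haan's representation of max-stable processes~\cite{dH84} and precision sampling~\cite{AKO11}.

Our online algorithm, \textbf{Lazy Epochs with Adaptive Predictions (LEAP)}, uses geometrically growing epochs~\cite{HSSW97} and doubling estimates~\cite{SWW95}. Like the framework of~\cite{BIL26}, it plans each epoch in advance. It needs to serve only a constant fraction of the weight in an epoch, which saves a logarithmic factor. To compete with $\opt_k$, it maximizes the PF objective over the non-convex set of $k$-piece schedules. The property we use resembles approximate stability in committee selection~\cite{JMW20}.

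Our lower bounds place random covering problems of many densities on one family of configurations. A preemptive schedule solves all of them at once. We show that, with few pieces, each unit of time can help only a narrow range of densities. This remains true although a piece may span many changes of configuration.

\subsection{Further related work}

\textbf{Polytope scheduling.} The competitive ratio of PF for PSP was improved from $128$~\cite{IKM18} to $27$~\cite{JLM25} and then to $4$~\cite{JLZ26}. These results do not limit preemption. Lindermayr, Liu, and Megow~\cite{LLM25} give an offline framework for a non-preemptive variant. It also assumes a makespan subroutine, which they supply for special cases.

\textbf{The power of preemption.} On unrelated machines, forbidding preemption costs a factor of exactly $4$ in makespan~\cite{CSV12}. Braun and Schmidt~\cite{BS03} study a limited number of preemptions on identical machines. Alon, Azar, and Berlin~\cite{AAB18} show that $k$ preemptions per job cost a factor of $\Theta(\log_{k+1}n)$ in weighted throughput with release dates and deadlines. Their bound has the same shape as ours for $\rho$, but it is caused by time windows, which our problem does not have.

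\textbf{Coloring and covering.} Scheduling on conflict graphs is known as sum multicoloring. Bar-Noy et al.~\cite{BHK00} give an $O(\log n)$-approximation for its non-preemptive version on perfect graphs. For unit rates and $k=1$, the upper bounds $O(\log^2n)$ and $O(\log n)$ follow by grouping jobs by size and using standard covering arguments~\cite{Lov75,FLT04}. We do not claim these two special cases as new. The factor $4$ in Theorem~\ref{thm:const} comes from min-sum set cover, and we adapt its greedy analysis and the weighting used in its tight examples~\cite{BBH98,FLT04}.

\textbf{Restarts.} Constant competitive ratios are known on single and identical machines when an interruption destroys some or all of a job's progress~\cite{JSSW22,JKSW26}. For $k=1$, the guarantees of LEAP also hold under such restarts. Its constant is larger, but it applies to every environment.

\section{Converting rates into schedules}\label{sec:upper}

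We begin by stating the three offline results.

\begin{theorem}\label{thm:order}
Uniformly for $n\ge3$ and $k\ge1$,
\[
\alpha(n,k)=\Theta\Bigl(1+\frac{\ln n}{\ln(1+k/\ln n)}\Bigr)
\quad\text{and}\quad
\rho(n,k)=\Theta\Bigl(1+\frac{\ln n}{\ln(1+k)}\Bigr).
\]
The lower bounds hold for conflict graphs with unit weights. The lower bound on $\rho$ holds even if only the average number of pieces per job is limited to $k$.
\end{theorem}

\begin{theorem}\label{thm:stair}
Fix an integer $r\ge1$ and $\eps>0$. There is a constant $C$ such that the following holds for all large $n$.
\begin{enumerate}
\item If $k\ge Cn^{1/r}\ln n$, then $\alpha(n,k)$ and $\rho(n,k)$ are at most $r+\eps$.
\item If $k\le n^{1/r}/\ln^7n$, then both are at least $r+1-\eps$.
\end{enumerate}
Hence, for $k=\lfloor n^\gamma\rfloor$ with fixed $\gamma>0$ and $1/\gamma\notin\mathbb Z$, both converge to $\lceil1/\gamma\rceil$.
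\end{theorem}

\begin{theorem}\label{thm:const}
If $k=o(\ln n)$, then $\alpha(n,k)=(1+o(1))\ln^2n/(2k)$. Moreover, $\rho(n,1)=(4+o(1))\ln n$.
\end{theorem}

This section proves the upper bound on $\alpha$ in Theorem~\ref{thm:order} and the first part of Theorem~\ref{thm:stair}. The upper bound on $\rho$ in Theorem~\ref{thm:order} follows from the online algorithm in Section~\ref{sec:online}. Section~\ref{sec:lower} contains the lower bounds, and Appendix~\ref{app:const} proves Theorem~\ref{thm:const}.

We use standard Chernoff bounds throughout. We also use the following form. If $Z$ is a sum of independent indicators, $u\ge1$ is an integer, and $\eta\in(0,1)$, then Markov's inequality for $\eta^Z$ gives
\begin{equation}\label{eq:tail}
\Pr[Z<u]\le\eta^{1-u}e^{-(1-\eta)\E Z}.
\end{equation}

\subsection{Harmonic schedules}

Fix $y\in\cP$ and ignore the jobs with $y_j=0$. Let $\chi$ be a random configuration with $\E\chi_j=y_j$ for all $j$. Put $X_j=\chi_j/y_j$, so that $\E X_j=1$, and let $\bar X_j$ be the largest value that $X_j$ takes. Running job $j$ alone for time $1/\bar X_j$ in the corresponding mode processes it by $y_j$. We call this a \emph{solo run}.

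Given slot lengths $\ell_1,\ell_2,\ldots$, we fill each slot with an independent copy of $\chi$. The \emph{value} of slot $i$ for job $j$ is $\ell_iX_j^{(i)}$, where $X_j^{(i)}$ is the copy of $X_j$ in that slot. A job is \emph{served} if it has a solo run, or if some set of at most $k$ slots has total value at least $1$ for it. We remove a served job from all other slots, and an unserved job from all slots. The result is a $k$-piece schedule.

\begin{lemma}\label{lem:harmonic}
For every $\Lambda\ge1$, there is a random $k$-piece schedule that serves each job with probability at least $1-e^{-\Lambda}$ and has length at most
\[
H(n,k,\Lambda):=1+\frac{4\ln(14n(k+\Lambda))}{\ln(1+k/\Lambda)}
=5+\frac{4\ln(14n\Lambda)}{\ln(1+k/\Lambda)}.
\]
\end{lemma}

\begin{proof}
Jobs with $\bar X_j>n$ get solo runs, of total length at most $1$. Let $a=4/\ln(1+k/\Lambda)$ and $I=\lceil4n(k+\Lambda)\rceil$. Use slots of length $\ell_i=a/i$ for $i\le I$. Their total length is at most $a\ln(eI)\le a\ln(14n(k+\Lambda))$.

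Fix a job with $\bar X_j\le n$. For $u\in[k]$, let $b_u=4(u-1+\Lambda)$, and let $Z_u$ count the slots of value at least $a/b_u$. Slot $i$ is counted exactly when $i\le b_uX_j^{(i)}$. Since $b_uX_j\le I$, we have $\E Z_u=\E\lfloor b_uX_j\rfloor\ge b_u-1$. By \eqref{eq:tail} with $\eta=1/2$,
\[
\sum_{u=1}^k\Pr[Z_u<u]\le e^{1/2-2\Lambda}\sum_{u\ge1}(2e^{-2})^{u-1}\le2.3\,e^{-2\Lambda}\le e^{-\Lambda}.
\]
If none of these events occurs, the $u$-th best slot has value at least $a/b_u$ for every $u\in[k]$. The $k$ best slots then have total value at least
\[
\frac a4\sum_{u=1}^k\frac1{u-1+\Lambda}\ge\frac a4\ln(1+k/\Lambda)=1.\qedhere
\]
\end{proof}

For $\Lambda=\ln(2n)$, all jobs are served with probability at least $1/2$. This proves the upper bound on $\alpha$ in Theorem~\ref{thm:order}.

\subsection{Polynomially many pieces}

With polynomially many pieces, a constant number of slot lengths suffices.

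\begin{lemma}\label{lem:blocks}
For every integer $r\ge1$ and $\eps\in(0,1/2)$, there is a constant $C$ such that $\alpha(n,k)\le r/(1-\eps)^2+\eps$ whenever $n\ge2$ and $k\ge Cn^{1/r}\ln n$.
\end{lemma}

\begin{proof}
Let $\theta=(n/\eps^2)^{1/r}$, $x_u=\eps\theta^u$, and $B=4\eps^{-2}\ln(2n)$. Jobs with $\bar X_j>x_r=n/\eps$ get solo runs, of total length at most $\eps$. For each $u\in[r]$, create a block of length $1$ and divide it into $\lceil Bx_u\rceil\le2Bx_u$ equal slots.

Fix a remaining job $j$. Call slot $i$ of block $u$ \emph{useful} if $x_{u-1}<X_j^{(i)}\le x_u$. A useful slot has value between $1/(2B\theta)$ and $1/B$. The expected total value of the useful slots is $\E[X_j\mathbf 1(X_j>\eps)]\ge1-\eps$. By a Chernoff bound, the total is below $(1-\eps)^2$ with probability at most $e^{-\eps^2B/4}=1/(2n)$.

Choose an outcome in which this happens for no job, and stretch the blocks by $(1-\eps)^{-2}$. Each remaining job is then served by at most $\lceil2B\theta\rceil$ useful slots.
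\end{proof}

The next lemma transfers this bound to completion times with almost no loss. The two lemmas together prove the first part of Theorem~\ref{thm:stair}.

\begin{lemma}\label{lem:transfer}
For $\eps\in(0,1)$ and $\Delta=\lceil\log_{1+\eps}\eps^{-2}\rceil$, we have $\rho(n,\Delta k)\le(1+\eps)(1+2\eps)\,\alpha(n,k)$.
\end{lemma}

\begin{proof}
Fix an optimal schedule with completion times $C_j^*$. Let $t_h=(1+\eps)^h$ for $h\in\mathbb Z$, and define $h(j)$ by $t_{h(j)-1}<C_j^*\le t_{h(j)}$. Batch $h$ consists of the work done during $(t_{h-1},t_h]$ on jobs with $h\le h(j)<h+\Delta$, and the work done during $[0,t_{h-\Delta}]$ on jobs with $h(j)=h$. All work on job $j$ lies in the $\Delta$ batches that end with batch $h(j)$.

The work vector of batch $h$ lies in $(t_h-t_{h-1}+\eps^2t_h)\cP$. Convert each of the finitely many nonempty batches into a $k$-piece schedule, and run them in order. Batch $h$ ends by time
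\[
\alpha(n,k)\sum_{g\le h}(t_g-t_{g-1}+\eps^2t_g)\le\alpha(n,k)(1+2\eps)t_h.
\]
The lemma follows from $t_{h(j)}\le(1+\eps)C_j^*$.
\end{proof}

\section{Scheduling with predictions}\label{sec:online}

The algorithm now knows the environment, the weights, and predictions $0<\hat p_j\le p_j$. It learns $p_j$ only when job $j$ completes.

Let $\cQ_k$ be the set of work vectors of $k$-piece schedules of length at most $1$. This set is downward closed and contains a positive vector. After merging equal neighboring slots, such a schedule has at most $2kn+1$ slots. Hence $\cQ_k$ is a finite union of polytopes, and in particular it is compact. We write $w(J)=\sum_{j\in J}w_j$.

\begin{definition}
Let $\sigma\ge1$ and $\cB\in\{\cP,\cQ_k\}$. A vector $y\in\cQ_k$ is \emph{$\sigma$-stable for a job set $J$ against $\cB$} if every $x\in\cB$ satisfies $w(\{j\in J:x_j>\sigma y_j\})\le w(J)/3$.
\end{definition}

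\subsection{Algorithm: LEAP}

LEAP keeps an estimate $\tilde p_j$ for each job, initially $\hat p_j$. Let $L_0=\min_j(\hat p_j/\max_\chi\chi_j)$, so that no schedule completes a job before time $L_0$. Epoch $h=0,1,\ldots$ has length $L_h=(3/2)^hL_0$. Let $J_h$ be the set of unfinished jobs at its start. The epoch has four steps.
\begin{enumerate}
\item \textbf{Choose a stable vector.} Find $y\in\cQ_k$ that is $\sigma$-stable for $J_h$ against $\cB$.
\item \textbf{Admit jobs.} Admit $j\in J_h$ if $L_hy_j\ge\tilde p_j$.
\item \textbf{Run the schedule.} Stretch a $k$-piece schedule for $y$ by the factor $L_h$, and run it with the admitted jobs only.
\item \textbf{Update estimates.} For each admitted job that did not complete, set $\tilde p_j=2L_hy_j$.
\end{enumerate}

We first count pieces.

\begin{theorem}\label{thm:pieces}
LEAP runs each job $j$ in at most $k(1+\lceil\log_2(p_j/\hat p_j)\rceil)$ pieces. It therefore uses at most $2kD$ pieces in total.
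\end{theorem}

\begin{proof}
Each admission creates at most $k$ pieces. If an admitted job does not complete, then $\tilde p_j\le L_hy_j<p_j$, and its estimate at least doubles. An $f$-th such admission therefore requires $2^{f-1}\hat p_j<p_j$, which gives $f\le\lceil\log_2(p_j/\hat p_j)\rceil$.
\end{proof}

For $k=1$, a correctly predicted job is thus never interrupted, whatever the errors of the other jobs. We next bound the objective.

\begin{theorem}\label{thm:ratio}
In every environment and for every $k\ge1$, LEAP has cost at most
\begin{enumerate}
\item $128\,\opt_k$, when run with $\cB=\cQ_k$ and $\sigma=64/9$;
\item $O(1+\ln n/\ln(1+k))\,\opt$, when run with $\cB=\cP$ and $\sigma=6H(n,k,3)$.
\end{enumerate}
\end{theorem}

The theorem follows from two lemmas. The first shows that Step~1 is always possible.

\begin{lemma}\label{lem:stable}
For every job set $J$, there is a $(64/9)$-stable vector against $\cQ_k$, and there is a $6H(n,k,3)$-stable vector against $\cP$.
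\end{lemma}

\begin{proof}
Let $y$ maximize $\sum_{j\in J}w_j\ln y_j$ over $\cQ_k$, and let $x\in\cQ_k$. Run a schedule for $3y/4$ in time $3/4$, followed by a schedule for $x/4$ in time $1/4$. Keep each job only in the part that gives it more work. This shows that the coordinatewise maximum $\frac34\max\{y,x/3\}$ lies in $\cQ_k$. By the choice of $y$,
\[
\sum_{j\in J}w_j\ln\max\Bigl\{1,\frac{x_j}{3y_j}\Bigr\}\le w(J)\ln\frac43.
\]
All terms are nonnegative, and a job with $x_j>\frac{64}9y_j$ contributes at least $3w_j\ln\frac43$. This proves the first claim.

For the second claim, let $z$ maximize $\sum_{j\in J}w_j\ln z_j$ over $\cP$. First-order optimality gives $\sum_{j\in J}w_jx_j/z_j\le w(J)$ for all $x\in\cP$. Hence the jobs with $x_j>6z_j$ have weight at most $w(J)/6$.

Apply Lemma~\ref{lem:harmonic} to $z$ with $\Lambda=3$. By Markov's inequality, the unserved jobs of $J$ have weight at most $w(J)/6$ with probability at least $1-6e^{-3}>1/2$. Fix such an outcome. Set $y_j=z_j/H(n,k,3)$ for the served jobs and $y_j=0$ for the others. Then $y\in\cQ_k$ has the required stability.
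\end{proof}

\begin{lemma}
Let $S^*$ be a schedule whose work vector up to any time $T$ lies in $T\cB$. Then the cost of LEAP is at most $18\sigma$ times the cost of $S^*$.
\end{lemma}

\begin{proof}
Let $W_h=w(J_h)$, and let $W^*(T)$ be the weight that $S^*$ has not completed by time $T$. Put $T_h=(3/2)^hL_0/(2\sigma)$ for $h\ge-1$.

The estimates always satisfy $\tilde p_j\le2p_j$. So a job with $L_hy_j\ge2p_j$ is admitted in epoch $h$ and completes. Let $T_hx$, with $x\in\cB$, be the work vector of $S^*$ at time $T_h$. If $j\in J_{h+1}$ and $S^*$ completes $j$ by time $T_h$, then $x_j\ge2\sigma p_j/L_h>\sigma y_j$. Stability gives
\[
W_{h+1}\le W_h/3+W^*(T_h).
\]
In particular, LEAP terminates. Its cost is at most $A:=\sum_hL_hW_h$, and
\[
A\le L_0W_0+\frac A2+3\sigma\sum_{h\ge0}T_hW^*(T_h)=\frac A2+3\sigma\sum_{h\ge-1}T_hW^*(T_h).
\]
The equality uses $L_0=3\sigma T_{-1}$ and $W^*(T_{-1})=W_0$. Since $W^*$ is non-increasing, $T_hW^*(T_h)\le3\int_{2T_h/3}^{T_h}W^*(T)\,dT$. These intervals do not overlap, so $A\le18\sigma\int_0^\infty W^*(T)\,dT$. The integral is the cost of $S^*$.
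\end{proof}

This proves Theorem~\ref{thm:ratio}. With exact predictions LEAP produces a $k$-piece schedule, which proves the upper bound on $\rho$ in Theorem~\ref{thm:order}. For every sufficiently large constant $c$, choosing $k=n^{O(1/c)}$ gives a $c$-competitive algorithm with $O(n^{O(1/c)}D)$ preemptions.

Any fixed rule for choosing a stable vector makes LEAP deterministic. Given the PF rates as a convex combination of configurations, the second vector of Lemma~\ref{lem:stable} can be found by resampling, in expected time polynomial in $n$ and $k$. We make no efficiency claim for the first.

\section{Lower bounds}\label{sec:lower}

All our lower bounds use one random construction. There are $N$ \emph{pages} and several classes of $m$ jobs each. A job $j$ of class $s$ has size $\pi_s$ and a set $A_j\subseteq[N]$, which includes each page independently with probability $\pi_s$. We say that $j$ \emph{contains} the pages of $A_j$. Every job has one mode, of rate $1$, and weights are $1$ unless stated otherwise.

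We consider two environments. In the \emph{broadcast environment}, a configuration is a set of jobs with a common page. In the \emph{conflict graph}, two jobs are adjacent if their page sets are disjoint. Both environments allow the \emph{uniform schedule}, which divides time equally among the pages and gives job $j$ the rate $|A_j|/N$.

Fix a schedule of length $L$. Label each slot with a page common to its jobs, or with $*$ if there is none. Idle slots get an arbitrary page. Let $\ell_i$ be the total time with label $i$, and rename the pages so that $\ell_1\ge\ell_2\ge\cdots$. Set $\ell_i=0$ for $i>N$.

An interval is \emph{pure} if it is labeled by one page throughout. An impure interval meets a slot labeled $*$, or it carries two different pages. In the second case, every job that runs throughout the interval contains both pages.

Given $\omega>0$, the \emph{windows} are the intervals $[a\omega,(a+2)\omega)\subseteq[0,L)$ with integer $a$. There are at most $L/\omega$ windows. A job is \emph{exceptional} if it runs throughout some impure window.

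\begin{lemma}\label{lem:window}
Let $j$ be a non-exceptional job with at most $k$ pieces. For every integer $M\ge0$, the processing that $j$ receives is at most
\[
3k\omega+k\ell_{M+1}+\sum_{i\in A_j,\ i\le M}\ell_i.
\]
\end{lemma}

\begin{proof}
The windows inside a piece cover all but at most $3\omega$ of it. They are pure and consecutive ones overlap, so they all carry the same page $i\in A_j$. If $i>M$, they cover at most $\ell_{M+1}$ time. For each $i\le M$, the pieces with page $i$ together have at most $\ell_i$ covered time.
\end{proof}

\subsection{Conflict graphs}

Let $K$ be a large integer and $d=2^K$. We use $K$ classes, with
\[
N=d^{10},\qquad m=d^{20},\qquad\pi_s=2^{-s}d^{-8}\quad(s\in[K]).
\]

\begin{lemma}\label{lem:random}
For large $K$, some outcome has the following properties.
\begin{enumerate}
\item Every job $j$ of class $s$ satisfies $\pi_sN/2\le|A_j|\le d^2$.
\item At most $d^4$ jobs contain any two given pages.
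\item Let $s\in[K]$, let $1\le\Lambda\le K/2$ be an integer, and let $B$ be any set of $\Lambda/\pi_s$ pages. Let $U$ be the set of class-$s$ jobs that contain no page of $B$. Then $|U|\ge4^{-\Lambda}m/2$, and each page is contained in at most $4\pi_s|U|$ jobs of $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
The means in the first two properties lie in $[d,d^2/2]$ and $[d^4/4,d^4/3]$, respectively. Both properties follow from Chernoff bounds and a union bound over $d^{O(1)}$ events.

For the third, fix $s$, $\Lambda$, and $B$. The mean of $|U|$ is $\mu=m(1-\pi_s)^{\Lambda/\pi_s}\ge4^{-\Lambda}m\ge m/d$. Except with probability $e^{-\mu/8}+Ne^{-\pi_s\mu/3}$, we have $|U|\ge\mu/2$ and every page lies in at most $2\pi_s\mu$ jobs of $U$. Since $m\pi_s^2\ge d^2$, we have $\pi_s\mu\ge d/\pi_s$. There are only $e^{O(K^2)/\pi_s}$ choices of $\Lambda$ and $B$, so a union bound applies.
\end{proof}

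Fix such an outcome and consider its conflict graph. We claim that a configuration without a common page has at most $d^8$ jobs. Pick a job $j$ in it. For each $i\in A_j$, pick a job $j_i$ in it that does not contain $i$. Every job of the configuration contains some $i\in A_j$ and some page of $A_{j_i}$. There are at most $d^4$ such pairs of distinct pages, and each lies in at most $d^4$ jobs. This proves the claim. It follows that at most $d^8$ jobs run throughout any impure window.

\begin{lemma}\label{lem:classes}
Let $k\le d$ and $\Lambda\le K/2$ be positive integers, and consider a schedule of length $L\le K^2$. Call a class \emph{done} if all but at most $4^{-\Lambda}m/8$ of its jobs complete with at most $k$ pieces. Then at most $36L\log_2(1+k/\Lambda)$ classes are done.
\end{lemma}

\begin{proof}
Put $x=k/\Lambda$, $M_s=\Lambda/\pi_s$, and $M'_s=\max\{k,\Lambda\}/\pi_s$. Fix a class $s$ that is done, and let $U$ be the set of its jobs that contain none of the pages $1,\ldots,M_s$. By Lemma~\ref{lem:random}, $|U|\ge4^{-\Lambda}m/2\ge d^{19}/2$.

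Choose $\omega=\pi_s/(6k)$. The number of exceptional jobs is at most $d^8L/\omega\le6K^2d^{18}\le|U|/4$. Since the class is done, at least half of the jobs in $U$ are non-exceptional and complete with at most $k$ pieces. Each page is contained in at most an $8\pi_s$ fraction of these jobs. We average Lemma~\ref{lem:window} over them, with $M=M'_s$, and divide by $\pi_s$. Using $k/\pi_s=\min\{1,x\}M'_s$, we obtain
\begin{equation}\label{eq:class}
\frac12\le\min\{1,x\}\,M'_s\ell_{M'_s}+8\sum_{M_s<i\le M'_s}\ell_i.
\end{equation}

We now sum \eqref{eq:class} over the classes that are done. The index ranges $(M'_s/2,M'_s]$ are disjoint, so $\sum_sM'_s\ell_{M'_s}\le2L$. Each index $i$ lies in $(M_s,M'_s]$ for at most $\lceil\log_2\max\{1,x\}\rceil\le2\log_2(1+x)$ classes. Since $\min\{1,x\}\le\log_2(1+x)$, the right-hand sides sum to at most $18L\log_2(1+x)$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:order}]
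Both quantities are at least $1$, so we may assume that $n$ is large. Choose the largest $K$ with $Km\le n$, so that $K=\Theta(\ln n)$. We may also assume $k\le d/128$, since otherwise both claimed bounds are constant. The uniform schedule completes all jobs by time $2$. Hence $p/2\in\cP$ and $\opt\le2Km$.

For $\alpha$, take $\Lambda=\lfloor K/2\rfloor$. In a $k$-piece schedule that completes all jobs, every class is done. By Lemma~\ref{lem:classes}, its length is at least
\[
\min\Bigl\{K^2,\frac K{36\log_2(1+k/\Lambda)}\Bigr\}=\Omega\Bigl(\frac{\ln n}{\ln(1+k/\ln n)}\Bigr).
\]

For $\rho$, consider a schedule with at most $k$ pieces per job on average. At most $Km/128$ jobs have more than $k'=128k$ pieces. Apply Lemma~\ref{lem:classes}, with $k'$ and $\Lambda=1$, to the prefix of length $L=K/(72\log_2(1+k'))$. At least $K/2$ classes are not done. So at least $Km/64-Km/128=Km/128$ jobs are unfinished at time $L$. The cost is therefore at least $KmL/128\ge(L/256)\,\opt$.
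\end{proof}

\subsection{The staircase}\label{sec:stair}

Fix $r\ge1$ and let $m\to\infty$. We use the broadcast environment with $N=m$ pages and classes $s=0,\ldots,r$. The parameters are
\[
g=\lceil\ln m\rceil,\qquad\kappa=\lfloor m^{1/r}/g^5\rfloor,\qquad\theta=g^2\kappa,\qquad\pi_s=g^{-1}\theta^{-s}.
\]
Then $\pi_sm\ge g^2$ and $\pi_s\le1/g$ for all $s$. By Chernoff and union bounds, we can fix an outcome with three properties for every class $s$:
\begin{itemize}
\item each job of the class contains at least $(1-o(1))\pi_sN$ pages;
\item each page lies in at most $(1+o(1))\pi_sm$ jobs of the class;
\item each pair of pages lies in at most $\pi_sm/\sqrt g$ jobs of the class.
\end{itemize}
The uniform schedule completes all $r+1$ classes in time $1+o(1)$. The next lemma shows that a schedule with few pieces completes only one class's worth of jobs per unit of time. Let $P=\kappa m/g=\Theta(m^{1+1/r}/\ln^6m)$.

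\begin{lemma}\label{lem:stair}
Consider any sequence of slots of total length $L=O(1)$ with at most $P$ pieces in total. Let $q_j$ be the time for which job $j$ runs, which may exceed $p_j$. Then
\[
\sum_j\min\{1,q_j/p_j\}\le(L+o(1))m,
\]
where the error term does not depend on the sequence.
\end{lemma}

\begin{proof}
Discard the at most $m/g$ jobs with more than $\kappa$ pieces. Let $\omega_s=\pi_s/(g\kappa)$. An \emph{$s$-cell} is an interval $[a\omega_s,(a+1)\omega_s)\subseteq[0,L)$ with integer $a$. Let $T_s$ be the union of the pure $s$-cells, and let $T_{-1}=\emptyset$. Since $\theta$ is an integer, $T_{s-1}\subseteq T_s$.

For $s\ge1$, at most $L/\omega_{s-1}$ pages appear as labels in $T_{s-1}$. At most $2\pi_smL/\omega_{s-1}=2mL/g$ jobs of class $s$ contain one of them. Discard these jobs too. In total we have discarded $o(m)$ jobs, each contributing at most $1$ to the sum.

The remaining jobs of class $s$ never run in $T_{s-1}$. Their processing falls into three parts.
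\begin{itemize}
\item The parts of pieces not covered by $s$-cells lying inside those pieces have length at most $2\kappa\omega_s=2\pi_s/g$ per job.
\item Impure $s$-cells lying inside pieces contribute at most $L\pi_sm/\sqrt g$ in total, by the bound for pairs of pages.
\item The rest lies in $T_s\setminus T_{s-1}$ and totals at most $(1+o(1))\pi_sm\,|T_s\setminus T_{s-1}|$.
\end{itemize}
Divide by $\pi_s$ and sum over $s$. The lemma follows because the sets $T_s\setminus T_{s-1}$ are disjoint.
\end{proof}

\begin{proof}[Proof of the second part of Theorem~\ref{thm:stair}]
Fix a large constant $G$, and let $m=\lfloor n/(G(r+1))\rfloor$. For large $n$, the assumption on $k$ gives $kn\le P$. By Lemma~\ref{lem:stair}, a $k$-piece schedule needs time $r+1-o(1)$ to complete the instance. This proves the bound on $\alpha$.

For $\rho$, take $G$ copies of the instance with disjoint sets of pages. Running the uniform schedule on one copy after another shows that
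\[
\opt\le(1+o(1))\,m(r+1)G(G+1)/2.
\]
In any schedule, each slot serves only one copy, and concatenating the slots of a copy creates no new pieces. Apply Lemma~\ref{lem:stair} to each copy. A $k$-piece schedule then completes at most $(t+o(1))m$ jobs by any time $t\le G(r+1)$. Integrating the number of unfinished jobs gives $\opt_k\ge(1-o(1))\,mG^2(r+1)^2/2$. The ratio is at least $(r+1)G/(G+1)-o(1)$.
\end{proof}

\subsection{Lower bound on the number of preemptions}

The bound of Theorem~\ref{thm:pieces} multiplies the offline number of pieces by the logarithmic error. We now show that deterministic algorithms cannot replace this product by a sum.

\begin{theorem}\label{thm:onlinelb}
Fix $c\ge1$ and let $r=\lceil5c\rceil+2$. For all large $n$, there are an environment with at most $n$ unit-weight jobs and predictions $\hat p$ with the following property. For every $R\ge1$, every deterministic algorithm that is $c$-competitive on underestimated instances makes $\Omega_c(D\,n^{1/r}/\ln^6n)$ preemptions on the instance $p=R\hat p$.
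\end{theorem}

\begin{proof}
Use the environment of Section~\ref{sec:stair} with $m=\lfloor n/(r+1)\rfloor$. Set $\hat p_j=\pi_s$ for the jobs of class $s$, and consider the algorithm's schedule for $p=R\hat p$.

First, this schedule has more than $P$ pieces. Otherwise Lemma~\ref{lem:stair}, with time divided by $R$, shows that its cost is at least $(1-o(1))Rm(r+1)^2/2$. The optimum is at most $(1+o(1))Rm(r+1)$, and $(r+1)/2>c$.

Next, we claim that for every $t\in[2(r+1),R]$, more than $P$ pieces meet the interval $[t/(r+1),t)$. Suppose not, and let $z_j\hat p_j$ be the processing of job $j$ by time $t$. Every configuration satisfies $\sum_j\chi_j/\hat p_j\le(1+o(1))(r+1)m$. So the time before $t/(r+1)$ contributes at most $(1+o(1))mt$ to $\sum_jz_j$. Apply Lemma~\ref{lem:stair} to the remaining interval, with time divided by $t$. Together, the two bounds give
\begin{equation}\label{eq:progress}
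\sum_j\min\{z_j,t\}\le(2+o(1))mt.
\end{equation}
A completed job has $z_j=R\ge t$. Hence at least $(r-1-o(1))m$ jobs are unfinished at time $t$.

Now consider the sizes $p'_j=\min\{R,z_j+1\}\hat p_j$, for which the predictions are still underestimates. The algorithm sees the same completions up to time $t$ on $p'$ as on $p$. Its cost on $p'$ is therefore at least $(r-1-o(1))mt$.

An offline schedule for $p'$ can run the uniform schedule until time $t$ and then replay the algorithm's first $t$ time units. All jobs complete by time $2t$. Job $j$ completes by time $(1+o(1))(z_j+1)$ whenever this is at most $t$. Thus $C_j\le(2+o(1))\min\{z_j+1,t\}$. By \eqref{eq:progress} and $r+1\le t/2$, this schedule has cost at most $(5+o(1))mt$. The competitive ratio is at least $(r-1)/5-o(1)>c$. This contradiction proves the claim.

At most $n$ of the pieces that meet an interval start before it. The intervals for $t=2(r+1)^i$, with $1\le i\le\log_{r+1}(R/2)$, are disjoint. The number of pieces is therefore at least
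\[
(P-n)\max\{1,\lfloor\log_{r+1}(R/2)\rfloor\}.
\]
All but at most $n$ pieces end in a preemption, and $D\le n(1+\log_2R)$. The theorem follows from the value of $P$.
\end{proof}

\section{Conclusions}

We determined the price of limiting preemption in general polytope scheduling. A constant number of preemptions per job costs a factor of $\Theta(\log^2n)$ in makespan and $\Theta(\log n)$ in completion time. A constant loss requires polynomially many. These losses are already present offline. Relative to the best $k$-piece schedule, underestimated sizes cost only a constant factor in the objective and a logarithmic error factor in each job's pieces.

Some finer questions remain open. Our leading constants and the staircase use broadcast environments, and we do not know whether they also hold for conflict graphs. We have also not determined the constant in the online exponent $\Theta(1/c)$. Finally, our algorithm assumes underestimates and simultaneous arrivals.

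\appendix

\section{Leading constants}\label{app:const}

This appendix proves the four inequalities of Theorem~\ref{thm:const}.

\subsection{Upper bounds}

\begin{lemma}
If $k=o(\ln n)$, then $\alpha(n,k)\le(1+o(1))\ln^2n/(2k)$.
\end{lemma}

\begin{proof}
We use the notation of Section~\ref{sec:upper}. The slot lengths will allow a larger failure probability for jobs whose solo runs are short. Fix $\eps\in(0,1/2)$ and let $b=1+k\ln(1/\eps)=o(\ln n)$. The function
\[
F(x)=\frac{x(b+\ln(n/x))}{1-\eps},\qquad F(0)=0,
\]
is increasing on $[0,n]$. For each positive integer $i\le F(n)$, put $x_i=F^{-1}(i)$ and create a slot of length $1/(kx_i)$.

Fix a job with $\bar X_j\le n$, and let $Z$ count the slots of value at least $1/k$. Slot $i$ is counted exactly when $i\le F(X_j^{(i)})$, so
\[
\E Z=\E\lfloor F(X_j)\rfloor\ge\frac{b+\ln(n/\bar X_j)}{1-\eps}-1.
\]
By \eqref{eq:tail} with $\eta=\eps$, the job is unserved with probability at most $\eps^{-k}e^{1-b}\bar X_j/n=\bar X_j/n$. This bound is trivial if $\bar X_j>n$. Giving a solo run to every unserved job thus adds expected length at most $1$.

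For the length of the slots, write $1/x_i=1/n+\int_{x_i}^nx^{-2}\,dx$. Then
\[
\sum_i\frac1{x_i}\le\frac{F(n)}n+\int_{x_1}^n\frac{F(x)}{x^2}\,dx
=\frac{b+b\ln(n/x_1)+\frac12\ln^2(n/x_1)}{1-\eps}.
\]
For large $n$ we have $F(1/\ln^2n)<1$, so $x_1\ge1/\ln^2n$. Some outcome therefore has length at most $(1+o(1))\ln^2n/(2k(1-\eps))$. Now let $\eps\to0$.
\end{proof}

\begin{lemma}
We have $\rho(n,1)\le(4+o(1))\ln n$.
\end{lemma}

\begin{proof}
We build a schedule greedily. Let $J$ be the set of unfinished jobs and $W=w(J)$. Choose a configuration $\chi$ and a length $\ell$ that maximize the density $w(\{j\in J:\chi_j\ell\ge p_j\})/\ell$. Run exactly these jobs in a slot of length $\ell$, and repeat. No job is preempted.

Consider one step, with density $\delta$, and let $\eps=1/\ln n$. Call $j\in J$ \emph{heavy} if $w_j\ge\eps W/n$. For every configuration $\chi$ and every $x>0$, maximality gives $w(\{j\in J:\chi_j/p_j\ge x\})\le\delta/x$. In particular, a heavy job has $\chi_j/p_j\le\delta n/(\eps W)$. Hence
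\[
\sum_{j\text{ heavy}}\frac{w_j\chi_j}{p_j}\le\int_0^{\delta n/(\eps W)}\min\{W,\delta/x\}\,dx=\delta\lambda,
\qquad\text{where }\lambda=1+\ln(n/\eps).
\]

Let $T(v)$ be the first time at which an optimal schedule has unfinished weight at most $v$. This function is non-increasing, and $\int_0^\infty T(v)\,dv=\opt$. By time $T(W/2)$, the optimal schedule completes heavy jobs of weight at least $(1/2-\eps)W$. Integrating the last display along that schedule gives $(1/2-\eps)W\le\delta\lambda\,T(W/2)$.

Suppose the step lowers the unfinished weight to $W'$. Its slot has length $(W-W')/\delta$, so it adds at most
\[
\frac{W(W-W')}\delta\le\frac\lambda{1/2-\eps}\int_{W'}^WT(v/2)\,dv
\]
to the objective. Summing over all steps gives cost at most $4\lambda\,\opt/(1-2\eps)$.
\end{proof}

\subsection{Lower bounds}

Fix $\eps\in(0,1/4)$ and let $n\to\infty$. We use the broadcast environment with $N=n$ pages. There is one class for each integer $s$ with $\pi_s:=e^{-\eps s}\in[n^{\eps-1},n^{-\eps}]$. The number of classes is $K=(1-2\eps+o(1))\eps^{-1}\ln n$, and each class has $m=\lfloor n/K\rfloor$ jobs.

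For a $k$-piece schedule of length $L$, let $\nu_s$ be the number of pages with $\ell_i\ge z_s:=(1-\eps)\pi_s/k$. The intervals $(e^{-\eps}z_s,z_s]$ are disjoint, and $1-e^{-\eps}\ge\eps(1-\eps)$. Therefore
\begin{equation}\label{eq:layers}
L=\int_0^\infty|\{i:\ell_i\ge z\}|\,dz\ge\frac{\eps(1-\eps)^2}k\sum_s\pi_s\nu_s.
\end{equation}

\begin{lemma}\label{lem:dense}
For large $n$, some outcome has the following properties. The uniform schedule completes all jobs by time $1+o(1)$. Moreover, consider any $k$-piece schedule with $k\le\ln n$ and $L\le\ln^2n$. If $\pi_s\nu_s\le(1-\eps)\ln(n\pi_s)$, then at least $(1-\eps)e^{-\pi_s\nu_s}m$ jobs of class $s$ are unfinished.
\end{lemma}

\begin{proof}
The first property holds with high probability because $\pi_sN\ge n^\eps$. For the second, fix a class and write $\pi=\pi_s$. With $\omega=\eps\pi/(3k)$, there are at most $\ln^4n/\pi$ windows. Choose a pair of different labels from each impure window. By Lemma~\ref{lem:window}, a job of this class is unfinished if it contains none of the pages $1,\ldots,\nu_s$ and none of the chosen pairs.

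It therefore suffices to take a union bound over all sets of $\nu\le(1-\eps)\ln(n\pi)/\pi$ pages and all lists of at most $\ln^4n/\pi$ pairs. There are $\exp(O(\ln^5n)/\pi)$ choices.

Fix one choice. Harris's inequality states that decreasing events on independent bits are positively correlated~\cite{Har60}. So a job avoids all the pages and pairs with probability at least
\[
(1-\pi)^\nu(1-\pi^2)^{\ln^4n/\pi}=(1-o(1))e^{-\pi\nu}.
\]
The expected number of such jobs is at least $(1-o(1))m(n\pi)^{\eps-1}\ge n^{\eps^2}/(2K\pi)$. The jobs are independent. By a Chernoff bound, their number is below $(1-\eps)e^{-\pi\nu}m$ with probability $\exp(-\Omega_\eps(n^{\eps^2}/(K\pi)))$. This is small enough for a union bound over all choices and classes.
\end{proof}

\paragraph{Makespan.} Fix such an outcome, and consider a $k$-piece schedule that completes all jobs. We may assume $L\le\ln^2n$. Lemma~\ref{lem:dense} gives $\pi_s\nu_s>(1-\eps)\ln(n\pi_s)$ for every class. The average of $\ln(n\pi_s)$ over the classes is $(1/2+o(1))\ln n$. By \eqref{eq:layers},
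\[
L\ge(1-\eps)^3(1-2\eps-o(1))\frac{\ln^2n}{2k}.
\]
Letting $\eps\to0$ proves the lower bound on $\alpha$ in Theorem~\ref{thm:const}.

\paragraph{Completion time.} Let $k=1$ and $\tau=\eps(1-\eps)^2K=(1-O(\eps))\ln n$. Consider a non-preemptive schedule of length $L\le\ln^2n$. The unfinished fraction of class $s$ is at least $(1-\eps)e^{-\pi_s\nu_s}-o(1)$. Indeed, either Lemma~\ref{lem:dense} applies, or $e^{-\pi_s\nu_s}\le n^{-\eps(1-\eps)}$. By \eqref{eq:layers} and convexity, the unfinished fraction of all jobs is at least $(1-\eps)e^{-L/\tau}-o(1)$.

Take a constant number $G$ of copies with disjoint sets of pages. Give copy $h$ total weight $h^{-2}$, spread equally over its jobs. Serving the copies in order shows that $\opt\le(1+o(1))(1+\ln G)$.

Consider a non-preemptive schedule at time $2S\tau$, where $S\in[G]$. Let $u_h\tau$ be the time it has spent on copy $h$, so that $\sum_hu_h\le2S$. Its unfinished weight is at least $(1-\eps)\sum_hh^{-2}e^{-u_h}-o(1)$. The inequality $e^v\ge1+v$ gives
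\[
\frac{e^{-u_h}}{h^2}+\frac{u_h}{S^2}\ge
\begin{cases}
(1+2\ln(S/h))/S^2&\text{if }h\le S,\\
1/h^2&\text{if }h>S.
\end{cases}
\]
We sum over $h$ and use $\sum_{h\le S}\ln(S/h)=S-O(\ln(2S))$. This yields
\[
\sum_{h=1}^G\frac{e^{-u_h}}{h^2}\ge\frac3S+\Bigl(\frac1S-\frac1G\Bigr)-\frac2S-O\Bigl(\frac{\ln(2S)}{S^2}\Bigr)
=\frac2S-\frac1G-O\Bigl(\frac{\ln(2S)}{S^2}\Bigr).
\]
The unfinished weight is non-increasing in time. Multiplying by $2\tau$ and summing over $S\in[G]$ therefore gives
\[
\opt_1\ge(1-\eps)\,\tau\,(4\ln G-O(1)).
\]
The instance has at most $Gn$ jobs, and $\ln(Gn)=(1+o(1))\ln n$. Let $n\to\infty$, then $G\to\infty$, and finally $\eps\to0$. Since $\rho(n,1)$ is non-decreasing in $n$, we obtain $\rho(n,1)\ge(4-o(1))\ln n$. This completes the proof of Theorem~\ref{thm:const}.

\end{document}
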